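\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\def\sumi{\sum_{i=1}^n}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\pr{\hbox{pr}}
\def\var{\hbox{var}}
\def\trans{^{\rm T}}
\def\ii{\sqrt{-1}\,}
\def\calB{{\cal B}}
\def\calE{{\cal E}}
\def\calG{{\cal G}}
\def\MVN{{\cal N}}
\def\bb{{\boldsymbol\beta}}
\def\bSigma{{\boldsymbol\Sigma}}
\def\0{{\bf 0}}
\def\A{{\bf A}}
\def\B{{\bf B}}
\def\I{{\bf I}}
\def\bS{{\bf S}}
\def\U{{\bf U}}
\def\V{{\bf V}}
\def\W{{\bf W}}
\def\X{{\bf X}}
\def\Z{{\bf Z}}
\def\vb{{\bf b}}
\def\m{{\bf m}}
\def\s{{\bf s}}
\def\vt{{\bf t}}
\def\vv{{\bf v}}
\def\x{{\bf x}}
\def\z{{\bf z}}

\newtheorem{theorem}{Theorem}
\newtheorem*{claim}{Claim}
\allowdisplaybreaks

\begin{document}
\title{Root-$n$ consistency fails in quantile regression\\ with normal measurement errors}
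\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Li, Ma and Wang (2026) states that a kernel-smoothed corrected score gives a root-$n$ consistent, asymptotically normal estimator in quantile regression with normal measurement errors. We show that this theorem is false, so its proof can be neither simplified nor repaired. In a normal linear model that meets all of its conditions, the estimating equation has no root within $n^{-2/5}$ of the true parameter, with probability tending to one. Moreover, these conditions do not allow any estimator to guarantee a rate faster than $(\log n)^{-3/2}$. In place of the theorem, we give a short proof that a different estimator is consistent in linear and nonlinear models, and that it attains this rate when the conditional density of the regression error and its first two derivatives are bounded.
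\end{abstract}

\section{Introduction}
Quantile regression \citep{koenker1978} describes how a chosen quantile of a response depends on covariates. When a covariate is recorded with error, fitting the model to the recorded values is in general inconsistent. In mean regression with normal measurement errors, the bias can often be removed exactly by adding imaginary noise to the recorded covariate and averaging \citep{stefanski1989}. This device needs an entire estimating function, whereas the estimating function of quantile regression has a jump.

A number of corrections are available for linear models. \cite{he2000} use orthogonal residuals under spherical symmetry of the errors. \cite{wei2009} model all quantile levels jointly. \cite{wang2012} work at a single level, by smoothing the check loss and then correcting it. For nonlinear models, \cite{li2026} smooth the jump with an entire kernel of bandwidth $h$ and then add imaginary noise. Their main result, Theorem 2.1, asserts consistency and root-$n$ asymptotic normality when $nh^4\to0$ and $nh\to\infty$. We know of no other proof of it, and of no earlier correction.

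The deconvolution literature points in the opposite direction. With normal errors, the minimax rates for a density or a distribution function of finite smoothness are logarithmic \citep{carroll1988,fan1991}; for quantiles under less smooth errors, see \cite{hall2008} and \cite{dattner2016}. Further, \cite{vanes2005} and \cite{vanes2008} show that the random part of a deconvolution kernel density estimator is then dominated by a single frequency of very large amplitude. In parametric mean regression, \cite{butucea2008} deconvolve a weighted least squares criterion, and obtain the root-$n$ rate when the weighted regression function is smoother than the error density.

Our aim was a simpler proof of the theorem of \cite{li2026}. We do not give one, because the theorem is false. Theorem \ref{th:roots} is an explicit counterexample, and Theorem \ref{th:lower} shows that changing the kernel, the bandwidth or the estimator cannot restore the rate. Theorem \ref{th:upper} is the positive statement that we can prove. It concerns a different estimator and gives no limit law, but its rate cannot be improved.

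The proofs are self-contained, and their main ideas come from earlier work. Theorem \ref{th:roots} applies the single-frequency approximation of \cite{vanes2005} to an estimating equation. Theorem \ref{th:lower} uses oscillating alternatives as in \cite{carroll1988} and \cite{fan1991}, and its exponent is the one known for distribution functions. To pass from a minimax bound to failure at one fixed distribution, we use Baire category, as has been done for consistency by \cite{lecam1960} and \cite{putter1996}. The estimator in Theorem \ref{th:upper} is that of \cite{butucea2008} with the check loss in place of the squared loss.

\section{Methods}
\subsection{Model and Method}
The data are $n$ independent copies of $(\W,\Z,Y)$, where
\begin{equation}\label{eq:model}
Y=m(\X,\Z,\bb)+\epsilon,\qquad \W=\X+\bSigma^{1/2}\U .
\end{equation}
Here $\X\in\mathbb R^d$ is unobserved, $\U\sim\MVN(\0,\I)$ is independent of $(\X,\Z,\epsilon)$, and $\bSigma$ is known until Section \ref{sec:unknown}. Given $(\X,\Z)$, the error $\epsilon$ has density $f$ and distribution function $F$, with $F(0)=\tau\in(0,1)$. We suppress the dependence of $f$ and $F$ on $(\X,\Z)$. We write $\bb$ for the true parameter, $\vb$ for a generic point of the parameter space $\calB\subset\mathbb R^p$, $\m'$ for the gradient of $m$ in $\vb$, and $\rho_\tau(t)\equiv t\{\tau-I(t<0)\}$ for the check loss.

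\cite{li2026} take $m$ and $\m'$ to be entire in $\x$. For a kernel $k$ with distribution function $K$, they put $\psi(t)\equiv\tau-1+K(t/h)+(t/h)k(t/h)$ and
\[
\bS(Y,\W,\Z,\vb)\equiv E[\psi\{Y-m(\W^*,\Z,\vb)\}\m'(\W^*,\Z,\vb)\mid\W,\Z,Y],
\]
where $\W^*\equiv\W+\ii\bSigma^{1/2}\V$ and $\V\sim\MVN(\0,\I)$ is independent of everything else. Their estimator $\wh\bb$ is a root of
\begin{equation}\label{eq:ee}
\sumi\bS(Y_i,\W_i,\Z_i,\vb)=\0 .
\end{equation}

For the positive result we smooth in the covariate rather than in the residual. Fix an even, real, infinitely differentiable function $\chi$ on $\mathbb R^d$ that equals one near the origin and vanishes outside the unit ball. Let $J(\vt)\equiv(2\pi)^{-d}\int e^{\ii\s\trans\vt}\chi(\s)d\s$ and $J_h(\vt)\equiv h^{-d}J(\vt/h)$. On $\mathbb R^d$, the kernel $J$ is even and rapidly decreasing, its integral is one, and its moments of positive order vanish. Adding imaginary noise turns it into the real function
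\begin{equation}\label{eq:D}
D(\x)\equiv E\{J_h(\x+\ii\bSigma^{1/2}\V)\}
=(2\pi)^{-d}\int e^{\ii\s\trans\x}\chi(h\s)e^{\s\trans\bSigma\s/2}d\s ,
\end{equation}
which is the deconvolution kernel of \cite{stefanski1990}. For a positive weight $w$ specified below, let
\[
\ell(\x,\z,y,\vb)\equiv w(\x,\z)[\rho_\tau\{y-m(\x,\z,\vb)\}-\rho_\tau(y)],
\]
and let $\wt\bb$ be a measurable minimizer over $\calB$ of
\begin{equation}\label{eq:loss}
\wh L(\vb)\equiv n^{-1}\sumi\int\ell(\x,\Z_i,Y_i,\vb)D(\W_i-\x)d\x .
\end{equation}

\subsection{Theory}\label{sec:theory}
We first record the conditions and the assertion of \cite{li2026}.
\begin{enumerate}[label=(C\arabic*),ref=(C\arabic*)]
\item\label{c1} Some neighborhood of $\bb$ contains exactly one zero of $\vb\mapsto E\{\bS(Y,\W,\Z,\vb)\}$.
\item\label{c2} $\calB$ is compact.
\item\label{c3} $m$ is twice differentiable in $\vb$, $E\|\m'(\X,\Z,\bb)\|^2<\infty$, and $\A\equiv E\{f(0)\m'(\X,\Z,\bb)^{\otimes2}\}$ is invertible.
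\item\label{c4} $f''(0)$ exists.
\item\label{c5} $k$ is entire, and its restriction to the real line is positive and even.
\item\label{c6} $nh^4\to0$ and $nh\to\infty$.
\end{enumerate}

\begin{claim}[\citealp{li2026}, Theorem 2.1]
Under Conditions \ref{c1}--\ref{c6}, $\wh\bb$ is consistent and $\sqrt n(\wh\bb-\bb)\to\MVN(\0,\A^{-1}\B_1\A^{-\rm T})$ in distribution.
\end{claim}

The formula given there for $\B_1$ contains $I\{Y-m(\W^*,\Z,\bb)\ge0\}$, which is undefined when $m(\W^*,\Z,\bb)$ is not real. We will refute the Claim for every possible value of $\B_1$.

The argument offered for the Claim rests on the identity $E\{g(x+U+\ii V)\}=g(x)$, which holds for entire $g$ subject to integrability. In Appendix A of that paper the identity is twice applied to a squared norm, once to control $\partial\bS/\partial\vb\trans$ and once to bound $\B_1$. A squared norm is not entire; already $E|x+U+\ii V|^2=x^2+2$. The same appendix also replaces $K(z/h)$ by an indicator as $h\to0$ at nonreal $z$. In the following example the variance of $\bS$, far from converging, is at least a constant times $h^{12}e^{1/h^2}$.

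Consider median regression with a known slope and no $\Z$:
\begin{equation}\label{eq:ex}
Y=\beta+X+\epsilon,\qquad W=X+U,\qquad \tau=1/2,\qquad\calB=[-1,1],
\end{equation}
where $X,U,\epsilon$ are independent and $X,U$ are standard normal. Thus $m(x,b)=b+x$ and $m'=1$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

With the kernel $k=\phi$ recommended by \cite{li2026}, the expectation defining $S$ does not exist for $h\le1$. Indeed, at $z=(r-\ii v)/h$ we have $|z\phi(z)|=|z|\phi(r/h)e^{v^2/(2h^2)}$, while $|\Phi(z)|\le1+\phi(r/h)\int_0^{|v|/h}e^{y^2/2}dy$ is of smaller order as $|v|\to\infty$. Hence $E|\psi(r-\ii V)|$ is finite only for $h>1$. To show that the Claim fails even when all expectations exist, we use
\begin{equation}\label{eq:k}
k(t)\equiv\frac1\pi\int_0^1\kappa(u)\cos(ut)du,\qquad\kappa(u)\equiv(1-u)^3(1+3u),
\end{equation}
where $\kappa$ is one of the positive definite functions of \cite{wendland1995}.

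\begin{theorem}\label{th:roots}
In model \eqref{eq:ex}, let $\beta=0$ and $\epsilon\sim\MVN(0,1)$. Use the kernel \eqref{eq:k} and any bandwidth satisfying \ref{c6}. Then the expectation defining $S$ converges absolutely, and Conditions \ref{c1}--\ref{c6} hold. However, as $n\to\infty$,
\begin{enumerate}[label=(\roman*)]
\item if $0<\delta_n=o(h)$, the probability that \eqref{eq:ee} has a root in $[-\delta_n,\delta_n]$ tends to zero;
\item for every fixed $b$, the probability that \eqref{eq:ee} has a root in $[b,b+\pi h]$ tends to one.
\end{enumerate}
\end{theorem}
Appendix \ref{ap:roots} contains the proof. Take $h=n^{-1/3}$, the order used in the simulations of \cite{li2026}, and $\delta_n=n^{-2/5}$. By (i), $\sqrt n|\wh\beta-\beta|\to\infty$ in probability for every choice of root, even a choice that uses the true $\beta$. This disproves the Claim. By (ii), a root need not be consistent either: the smallest root in $\calB$ converges to $-1$. Some sequence of roots does converge to $\beta$, but the same is true of every other parameter value.

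We next allow arbitrary estimators. Let $\calG$ be the open ball of radius $1/2$ about zero in the Banach space of odd, twice continuously differentiable functions with finite norm $\|g\|\equiv\max_{0\le j\le2}\sup_t|g^{(j)}(t)|$. For $g\in\calG$, the function $f_g\equiv(1+g)\phi$ is a positive density. Let $\beta_g$ be its median, and let $P_g$ be the law of $(W,Y)$ in model \eqref{eq:ex} when $\beta=\beta_g$ and $\beta+\epsilon$ has density $f_g$.

\begin{theorem}\label{th:lower}
With the kernel and bandwidth of Theorem \ref{th:roots}, every $P_g$ satisfies Conditions \ref{c1}--\ref{c6} for all large $n$. Let $\wh\theta_n$ be any sequence of estimators, and let $0<r_n=o\{(\log n)^{-3/2}\}$. Then there is a fixed $g\in\calG$ such that $\wh\theta_n-\beta_g$ is not $O_p(r_n)$ under $P_g$. Such $g$ are dense in $\calG$.
\end{theorem}
Appendix \ref{ap:lower} contains the proof. The choice $r_n=n^{-1/2}$ shows that no estimator has the property stated in the Claim. Since $\wh\theta_n$ is arbitrary, the bound also applies to the intercept when the slope is estimated.

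We now return to the general model \eqref{eq:model}, under the following conditions.
\begin{enumerate}[label=(D\arabic*),ref=(D\arabic*)]
\item\label{d1} $\calB$ is compact and convex. For each $\vb\ne\bb$ in $\calB$, with positive probability $F\{m(\X,\Z,\vb)-m(\X,\Z,\bb)\}\ne\tau$.
\item\label{d2} $m$ and its mixed partial derivatives of order at most three in $\x$ and at most two in $\vb$ are continuous in $(\x,\z,\vb)$.
\item\label{d3} $\A$ is invertible, and $f,f',f''$ exist and are bounded by a constant free of $(\X,\Z)$.
\end{enumerate}
Condition \ref{d1} says that no other parameter value gives a conditional $\tau$th quantile. Condition \ref{d2} takes the place of analyticity. The bound in \ref{d3} is a uniform version of \ref{c4}. Nothing is assumed about the smoothness of the law of $\X$, or about the moments of $Y$.

To choose the weight, let $H(\x,\z)$ be one plus the largest absolute value, over $\vb\in\calB$, of the functions in \ref{d2}. We take a positive, three times continuously differentiable $w$ such that
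\begin{equation}\label{eq:w}
H^4|\partial_\x^\alpha w|\ \hbox{ is bounded for every multi-index with }0\le|\alpha|\le3 .
\end{equation}
If $H$ has polynomial growth, $w=\exp(-\|\x\|^2-\|\z\|^2)$ will do. In general, take $w=\sum_{j\ge1}w_j$, where $w_j\ge0$ is smooth, compactly supported, positive on the ball of radius $j$, and scaled so that its contribution to \eqref{eq:w} is at most $2^{-j}$.

\begin{theorem}\label{th:upper}
Let $\sigma^2$ be the largest eigenvalue of $\bSigma$, and let $h=c(\log n)^{-1/2}$ for a constant $c>2\sigma$. Under Conditions \ref{d1} and \ref{d2}, $\wt\bb\to\bb$ in probability. If \ref{d3} also holds, then $\wt\bb-\bb=O_p\{(\log n)^{-3/2}\}$.
\end{theorem}
Appendix \ref{ap:upper} contains the proof. Every $P_g$ satisfies \ref{d1}--\ref{d3}, because $m(x,b)=b+x$, $f_g>0$, and $f_g,f_g',f_g''$ are bounded. By Theorem \ref{th:lower}, the rate is therefore optimal under these conditions.

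\subsection{When \texorpdfstring{$\bSigma$}{Sigma} is unknown}\label{sec:unknown}
Theorem 2.2 of \cite{li2026} extends the Claim to replicated measurements. Each subject has the same fixed number, at least two, of measurements $\W_{ij}$ of $\X_i$. Their errors are independent and identically distributed centered normal vectors, independent of $(\X_i,\Z_i,\epsilon_i)$. The average $\overline\W_i$ plays the role of $\W_i$, and $\bSigma$ is its error covariance. Let $\wh\bSigma$ be the pooled within-subject sample covariance divided by the number of replicates, so that $\wh\bSigma-\bSigma=O_p(n^{-1/2})$.

\begin{theorem}\label{th:rep}
Theorem \ref{th:lower} remains true when $\wh\theta_n$ may use all the replicates. Theorem \ref{th:upper} remains true when $\wh L$ is computed from $\overline\W_i$ and $\wh\bSigma$.
\end{theorem}
Appendix \ref{ap:rep} contains the proof. In particular, the extension of the Claim is false as well.

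\section{Discussion}
Imaginary noise removes the bias caused by a normal measurement error of variance $\sigma^2$, but it multiplies the component of the estimating function at frequency $a$ by $e^{\sigma^2a^2/2}$. Approximating a jump to within $h$ uses frequencies of order $1/h$. This is why the bandwidth in Theorem \ref{th:upper} is logarithmic.

These results do not conflict with good behavior at moderate sample sizes. For a linear model with slope $\beta_1$ and the normal kernel, rescaling the calculation in Section \ref{sec:theory} gives the requirement $h>|\beta_1|\sigma$. In the first simulation of \cite{li2026}, this threshold is $0.5$ and the naive residual variance is about $0.45$. Their bandwidth at the median is thus about $6.5\sqrt{0.45}\,n^{-1/3}$. It is $0.75$ at the sample size $n=200$ that they use, and falls below the threshold only near $n=660$.

Our lower bound concerns an intercept and a class of finitely smooth error densities. It does not exclude faster rates for particular coefficients, or under further structure such as symmetry of $\epsilon$. We have not derived a limit distribution for $\wt\bb$.

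\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
Throughout, $C$ is a positive constant, free of $n$, $h$ and $\vb$, whose value may change from line to line.

\subsection{Proof of Theorem \ref{th:roots}}\label{ap:roots}
We first check the conditions. The kernel \eqref{eq:k} is even and entire, and integration by parts gives
\[
k(t)=\frac{24(2+\cos t)}{\pi t^5}\left(t-\frac{3\sin t}{2+\cos t}\right),\qquad t\in\mathbb R\setminus\{0\}.
\]
The last factor vanishes at zero and has derivative $(1-\cos t)^2/(2+\cos t)^2$, so it has the sign of $t$. As $k(0)>0$, the kernel is positive. It is $O(t^{-4})$, so it has a finite second moment, and $\int k=\kappa(0)=1$ by Fourier inversion. This gives \ref{c5}, and \ref{c2}--\ref{c4} are immediate.

Integrating \eqref{eq:k} in $t$ to obtain $K(t)-1/2$, and by parts in $u$ to obtain $tk(t)$, we find for all complex $t$ that
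\[
\psi(t)=\int_0^1\lambda(u)\frac{\sin(ut/h)}{u}du,\qquad
\lambda(u)\equiv\frac{\kappa(u)-u\kappa'(u)}{\pi}=\frac{(1-u)^2(1+2u+9u^2)}{\pi}.
\]
For $0<u\le1$ we have $|\sin(uz)/u|\le|z|e^{|z|}$, which gives absolute convergence and justifies Fubini's theorem below. Put $R\equiv Y-W$. Since $E\sin\{a(r-\ii V)\}=e^{a^2/2}\sin(ar)$,
\begin{equation}\label{eq:s}
S(Y,W,b)=s(R-b),\qquad s(r)\equiv\int_0^1\lambda(u)e^{u^2/(2h^2)}\frac{\sin(ur/h)}{u}du .
\end{equation}
Since $R=\beta+\epsilon-U$ and $E\sin\{a(t-U)\}=e^{-a^2/2}\sin(at)$, for any law of $\epsilon$ we have
\begin{equation}\label{eq:mean}
E\{S(Y,W,b)\}=E\{\psi(\beta+\epsilon-b)\}.
\end{equation}
On the real line, $\psi$ is odd, positive on $(0,\infty)$, and bounded uniformly in $h$. In the present case \eqref{eq:mean} therefore equals $\int_0^\infty\psi(t)\{\phi(t+b)-\phi(t-b)\}dt$, which has the sign of $-b$. Its only zero is $b=0$, so \ref{c1} holds for every $h$.

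Next, we show that $s$ is close to a multiple of one sine wave. For $h\le1$, restricting the integral to $[1-h^2,1]$ gives
\begin{equation}\label{eq:ch}
c_h\equiv\int_0^1\lambda(u)e^{u^2/(2h^2)}du\ge C^{-1}h^6e^{1/(2h^2)}.
\end{equation}
Using $u^2\le u$ and substituting $v=1-u$, we also have
\[
\int_0^1(1-u)\lambda(u)e^{u^2/(2h^2)}du\le Ce^{1/(2h^2)}\int_0^\infty v^3e^{-v/(2h^2)}dv\le Ch^2c_h .
\]
Moreover, $|\sin(ua)/u-\sin a|\le(1-u)|\sin(ua)|/u+|\sin(ua)-\sin a|\le2(1-u)|a|$ for real $a$. Thus $q\equiv s/c_h$ satisfies
\begin{equation}\label{eq:q}
|q(r)-\sin(r/h)|\le Ch|r|,\qquad|q'(r)|\le1/h,
\end{equation}
where the second bound comes from differentiating \eqref{eq:s}.

Now define
\[
T_n(b)\equiv n^{-1/2}\sumi q(R_i-b),\qquad G_n(b)\equiv n^{-1/2}\sumi\sin\{(R_i-b)/h\}.
\]
The roots of \eqref{eq:ee} are the zeros of $T_n$. By \ref{c6}, $\sqrt n\le h^{-2}$ for large $n$. Hence \eqref{eq:mean}, \eqref{eq:ch} and $R\sim\MVN(0,2)$ give
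\begin{equation}\label{eq:small}
\sup_b|ET_n(b)|\le C\sqrt n/c_h\to0,\qquad\sup_b|EG_n(b)|\le\sqrt n\,e^{-1/h^2}\to0 .
\end{equation}
Let $b_n$ be any bounded sequence. The sines in $G_n(b_n)$ are bounded and have variance $1/2+O(e^{-2/h^2})$, so Lindeberg's theorem applies. By \eqref{eq:q}, the variance of $T_n(b_n)-G_n(b_n)$ is $O(h^2)$. Therefore
\begin{equation}\label{eq:clt}
T_n(b_n)=G_n(b_n)+o_p(1),\qquad G_n(b_n)\to\MVN(0,1/2)\ \hbox{ in distribution}.
\end{equation}
The same bounds give $\var\{S(Y,W,0)\}\sim c_h^2/2$, which with \eqref{eq:ch} proves the variance bound stated in Section \ref{sec:theory}.

To prove (i), let $\overline T_n\equiv T_n-ET_n$. By \eqref{eq:q}, $\overline T_n'(b)$ has mean zero and variance at most $h^{-2}$, so
\[
E\sup_{|b|\le\delta_n}|\overline T_n(b)-\overline T_n(0)|\le\int_{-\delta_n}^{\delta_n}E|\overline T_n'(b)|db\le2\delta_n/h\to0 .
\]
With \eqref{eq:small}, this gives $\sup_{|b|\le\delta_n}|T_n(b)-T_n(0)|=o_p(1)$. A zero in $[-\delta_n,\delta_n]$ forces $|T_n(0)|$ to be at most this supremum. By \eqref{eq:clt}, that event has probability tending to zero.

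To prove (ii), note that $G_n(b+\pi h)=-G_n(b)$. By \eqref{eq:clt}, $T_n(b)T_n(b+\pi h)=-G_n(b)^2+o_p(1)$, which is negative with probability tending to one. On that event the continuous function $T_n$ has a zero in $[b,b+\pi h]$. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{ap:lower}
Let $F_g$ be the distribution function of $f_g$. We have $\phi/2\le f_g\le3\phi/2<1$ and $3\Phi(-1)/2<1/2$. Hence $|\beta_g|<1$ and $|\beta_g-\beta_{\tilde g}|\le2\|g-\tilde g\|/\phi(1)$. Among the conditions, only \ref{c1} needs checking. By \eqref{eq:mean},
\[
E\{S(Y,W,b)\}=\int k(t)\{1/2-F_g(b+ht)+htf_g(b+ht)\}dt .
\]
Uniformly in $b$, this equals $1/2-F_g(b)+O(h)$ and has derivative $-f_g(b)+O(h)$. For small $h$ it thus has exactly one zero in $[-1,1]$, and this zero tends to $\beta_g$.

Next, we compare the laws of the data. Put $\eta\equiv Y-X$, which has density $f_g$, and let $E_0$ denote expectation when $g=0$. The density of $P_g$ with respect to $P_0$ is $1+E_0\{g(\eta)\mid W,Y\}$. Total variation distance is subadditive over products, so for every event $\Omega$,
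\begin{equation}\label{eq:tv}
|P_g^n(\Omega)-P_{\tilde g}^n(\Omega)|\le nE_0\big|E_0\{(g-\tilde g)(\eta)\mid W,Y\}\big|\le n\|g-\tilde g\| .
\end{equation}
When $g=0$, the conditional law of $X$ given $(W,Y)$ is normal with variance $1/3$, and hence so is that of $\eta$. Thus
\begin{equation}\label{eq:damp}
|E_0\{\sin(\nu\eta)\mid W,Y\}|\le e^{-\nu^2/6}.
\end{equation}

Any $g$ under which $\wh\theta_n-\beta_g=O_p(r_n)$ belongs, for some positive integer $M$, to
\[
\calE_M\equiv\{g\in\calG:\ P_g^n(|\wh\theta_n-\beta_g|\le Mr_n)\ge3/4\ \hbox{ for all }n\ge M\}.
\]
This set is closed in $\calG$. Indeed, if $g$ is a limit of its points, then \eqref{eq:tv} and the continuity of $\beta_g$ give $P_g^n(|\wh\theta_n-\beta_g|\le Mr_n+\delta)\ge3/4$ for each $n\ge M$ and $\delta>0$, and we let $\delta\downarrow0$. By Baire's theorem, countably many closed sets with empty interior in $\calG$ have a union with dense complement. So it suffices to show that $\calE_M$ has no interior point.

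Suppose that $g$ is one. For $n\ge2$, let $\nu_n$ be the smallest $\nu\ge(6\log n)^{1/2}$ with $\sin(\nu\beta_g)=0$. Then $\nu_n=(6\log n)^{1/2}+O(1)$. Set
\[
g_n(t)\equiv g(t)+a\nu_n^{-2}\sin(\nu_nt).
\]
Since $\|g_n-g\|=a$, we can fix $a>0$ so small that every $g_n$ lies in $\calE_M$. Using $f_{g_n}<1$, integration by parts, $|\cos(\nu_n\beta_g)|=1$ and the Riemann--Lebesgue lemma, we obtain
\[
|\beta_{g_n}-\beta_g|\ge|F_{g_n}(\beta_g)-1/2|
=\frac{a}{\nu_n^2}\left|\int_{-\infty}^{\beta_g}\phi(t)\sin(\nu_nt)dt\right|
=\frac{a\{\phi(\beta_g)+o(1)\}}{\nu_n^3}.
\]
For large $n$ this exceeds $2Mr_n$. The event $\{|\wh\theta_n-\beta_g|\le Mr_n\}$ then has probability at least $3/4$ under $P_g^n$ and at most $1/4$ under $P_{g_n}^n$. By \eqref{eq:tv} and \eqref{eq:damp}, however, these probabilities differ by at most $na\nu_n^{-2}e^{-\nu_n^2/6}\le a\nu_n^{-2}\to0$. This is a contradiction. \qed

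\subsection{Proof of Theorem \ref{th:upper}}\label{ap:upper}
The check loss has Lipschitz constant at most one. By \eqref{eq:w}, $\ell$ is therefore bounded, continuous, and Lipschitz in $\vb$ uniformly in its other arguments. Let $L(\vt,\vb)\equiv E\{\ell(\X+\vt,\Z,Y,\vb)\}$, which is bounded and continuous. From \eqref{eq:D}, $E\{D(\W-\x)\mid\X,\Z,Y\}=J_h(\X-\x)$. Hence the bias of $\wh L$ is
\[
\gamma(\vb)\equiv E\wh L(\vb)-L(\0,\vb)=\int J(\vt)\{L(h\vt,\vb)-L(\0,\vb)\}d\vt .
\]
With $\Delta_n\equiv\sup_{\calB}|\wh L-E\wh L|$, the inequality $\wh L(\wt\bb)\le\wh L(\bb)$ gives
\begin{equation}\label{eq:basic}
L(\0,\wt\bb)-L(\0,\bb)\le|\gamma(\wt\bb)-\gamma(\bb)|+2\Delta_n .
\end{equation}

We first bound $\Delta_n$. Integration by parts in the definition of $J$ gives $|J(\vt+\ii\vv)|\le C(1+\|\vt\|)^{-d-1}e^{\|\vv\|}$. Since $\sigma\|\V\|/h\le\|\V\|^2/4+\sigma^2/h^2$,
\begin{equation}\label{eq:L1}
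\int|D(\x)|d\x\le CE(e^{\sigma\|\V\|/h})\le Ce^{\sigma^2/h^2}\le Cn^{1/4}.
\end{equation}
This also justifies the use of Fubini's theorem above. Each summand of \eqref{eq:loss} is thus bounded by $Cn^{1/4}$ and has Lipschitz constant at most $Cn^{1/4}$ in $\vb$. Hoeffding's inequality yields
\[
\pr\{|\wh L(\vb)-E\wh L(\vb)|>n^{-1/5}\}\le2\exp(-n^{1/10}/C).
\]
A union bound over an $n^{-1/2}$-net of $\calB$, with $O(n^{p/2})$ points, gives $\Delta_n=O_p(n^{-1/5})$.

We now prove consistency. The function $a\mapsto E\{\rho_\tau(\epsilon-a)-\rho_\tau(\epsilon)\mid\X,\Z\}$ has derivative $F(a)-\tau$, so
\[
L(\0,\vb)-L(\0,\bb)=E\left[w(\X,\Z)\int_0^{m(\X,\Z,\vb)-m(\X,\Z,\bb)}\{F(a)-\tau\}da\right].
\]
As $F$ is continuous and nondecreasing with $F(0)=\tau$, this is positive for $\vb\ne\bb$ by \ref{d1}. By compactness it is bounded away from zero outside any neighborhood of $\bb$. Dominated convergence gives $\sup_{\calB}|\gamma|\to0$, so \eqref{eq:basic} implies $\wt\bb\to\bb$ in probability.

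Finally, assume \ref{d3}. We have
\[
\nabla_\vb L(\vt,\vb)=E\big(w(\X+\vt,\Z)\m'(\X+\vt,\Z,\vb)[F\{m(\X+\vt,\Z,\vb)-m(\X,\Z,\bb)\}-\tau]\big).
\]
Differentiate the expression inside the expectation up to three times in $\vt$. Each resulting term is a product of some $\partial_\x^\alpha w$, one of $F-\tau,f,f',f''$, and at most four factors bounded by $H$. All these terms are bounded, by \eqref{eq:w} and \ref{d3}. By Taylor's theorem, $\nabla_\vb L(\vt,\vb)$ is a polynomial of degree at most two in $\vt$ plus a remainder of norm at most $C\|\vt\|^3$. The first and second moments of $J$ vanish, so $\|\nabla\gamma\|\le Ch^3$ on $\calB$.

The function $L(\0,\cdot)$ is twice continuously differentiable. At $\bb$ its gradient is zero and its Hessian is $E\{w(\X,\Z)f(0)\m'(\X,\Z,\bb)^{\otimes2}\}$, which is positive definite because $w>0$ and $\A$ is invertible. Since $\bb$ is its only minimizer on the compact set $\calB$, we get $L(\0,\vb)-L(\0,\bb)\ge\|\vb-\bb\|^2/C$ on $\calB$. Now \eqref{eq:basic} gives
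\[
\|\wt\bb-\bb\|^2\le Ch^3\|\wt\bb-\bb\|+C\Delta_n ,
\]
and so $\|\wt\bb-\bb\|\le C(h^3+\Delta_n^{1/2})=O_p\{(\log n)^{-3/2}\}$. \qed

\subsection{Proof of Theorem \ref{th:rep}}\label{ap:rep}
By normality, the deviations $\W_{ij}-\overline\W_i$ are independent of $(\overline\W_i,\Z_i,Y_i)$, and their law does not depend on $g$. Adding them to the data leaves total variation distances unchanged. Thus \eqref{eq:tv} and the rest of Appendix \ref{ap:lower} still hold.

For the second statement, let $D_a$ be the kernel \eqref{eq:D} built from $\bSigma+a(\wh\bSigma-\bSigma)$, for $0\le a\le1$. With probability tending to one, all these matrices have eigenvalues in $[0,c^2/4]$. Differentiating \eqref{eq:D} gives
\[
\frac{\partial D_a}{\partial a}=-\frac12\sum_{j,l}(\wh\bSigma-\bSigma)_{jl}\frac{\partial^2D_a}{\partial x_j\partial x_l}.
\]
On that event, the argument for \eqref{eq:L1}, applied to the second derivatives of $J$, bounds $\int|\partial^2D_a/\partial x_j\partial x_l|$ by $Ch^{-2}n^{1/4}$. Hence $\int|D_1-D_0|=O_p(n^{-1/4}\log n)$. Since $\ell$ is bounded, using $\wh\bSigma$ changes $\wh L$ by $o_p(n^{-1/5})$ uniformly on $\calB$. We add this error to $\Delta_n$ in \eqref{eq:basic}, and the rest of Appendix \ref{ap:upper} is unchanged. \qed

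\begin{thebibliography}{99}
\bibitem[Butucea and Taupin(2008)]{butucea2008}
C.~Butucea and M.-L. Taupin. New $M$-estimators in semi-parametric regression with errors in variables. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 44:393--421, 2008.

\bibitem[Carroll and Hall(1988)]{carroll1988}
R.~J. Carroll and P.~Hall. Optimal rates of convergence for deconvolving a density. \emph{J. Amer. Statist. Assoc.}, 83:1184--1186, 1988.

\bibitem[Dattner et~al.(2016)]{dattner2016}
I.~Dattner, M.~Rei{\ss}, and M.~Trabs. Adaptive quantile estimation in deconvolution with unknown error distribution. \emph{Bernoulli}, 22:143--192, 2016.

\bibitem[Fan(1991)]{fan1991}
J.~Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.}, 19:1257--1272, 1991.

\bibitem[Hall and Lahiri(2008)]{hall2008}
P.~Hall and S.~N. Lahiri. Estimation of distributions, moments and quantiles in deconvolution problems. \emph{Ann. Statist.}, 36:2110--2134, 2008.

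\bibitem[He and Liang(2000)]{he2000}
X.~He and H.~Liang. Quantile regression estimates for a class of linear and partially linear errors-in-variables models. \emph{Statist. Sinica}, 10:129--140, 2000.

\bibitem[Koenker and Bassett(1978)]{koenker1978}
R.~Koenker and G.~Bassett. Regression quantiles. \emph{Econometrica}, 46:33--50, 1978.

\bibitem[Le~Cam and Schwartz(1960)]{lecam1960}
L.~Le~Cam and L.~Schwartz. A necessary and sufficient condition for the existence of consistent estimates. \emph{Ann. Math. Statist.}, 31:140--150, 1960.

\bibitem[Li et~al.(2026)]{li2026}
M.~Li, Y.~Ma, and L.~Wang. Quantile regression with measurement errors. arXiv:2607.00188, 2026.

\bibitem[Putter and van Zwet(1996)]{putter1996}
H.~Putter and W.~R. van Zwet. Resampling: consistency of substitution estimators. \emph{Ann. Statist.}, 24:2297--2318, 1996.

\bibitem[Stefanski(1989)]{stefanski1989}
L.~A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods}, 18:4335--4358, 1989.

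\bibitem[Stefanski and Carroll(1990)]{stefanski1990}
L.~A. Stefanski and R.~J. Carroll. Deconvoluting kernel density estimators. \emph{Statistics}, 21:169--184, 1990.

\bibitem[van Es and Gugushvili(2008)]{vanes2008}
B.~van Es and S.~Gugushvili. Weak convergence of the supremum distance for supersmooth kernel deconvolution. \emph{Statist. Probab. Lett.}, 78:2932--2938, 2008.

\bibitem[van Es and Uh(2005)]{vanes2005}
A.~J. van Es and H.-W. Uh. Asymptotic normality of kernel type deconvolution estimators. \emph{Scand. J. Statist.}, 32:467--483, 2005.

\bibitem[Wang et~al.(2012)]{wang2012}
H.~J. Wang, L.~A. Stefanski, and Z.~Zhu. Corrected-loss estimation for quantile regression with covariate measurement errors. \emph{Biometrika}, 99:405--421, 2012.

\bibitem[Wei and Carroll(2009)]{wei2009}
Y.~Wei and R.~J. Carroll. Quantile regression with measurement error. \emph{J. Amer. Statist. Assoc.}, 104:1129--1143, 2009.

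\bibitem[Wendland(1995)]{wendland1995}
H.~Wendland. Piecewise polynomial, positive definite and compactly supported radial functions of minimal degree. \emph{Adv. Comput. Math.}, 4:389--396, 1995.
\end{thebibliography}

\end{document}
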